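# A Third Regime Between Adversarial and Nonstationary Bandits: Generalized Linear Rewards and the Critical Smoothness 5/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yang and Zhang connect adversarial and nonstationary bandits by giving the oracle a switch budget $S$ and the environment a variation budget $V$. For unrelated arms, the optimal regret is the smaller of the two classical rates. We show that this rule fails for nonlinear reward models, and we find its replacement for generalized linear bandits. For every bi-Lipschitz link that is not a polynomial, we determine the best rate achievable with polynomial dependence on the dimension. It contains a new term, given explicitly by the second modulus of smoothness of the link. With many arms and a link of smoothness $\beta$, the regret against the best fixed arm is $\sqrt T+T(V/T)^{\beta/(5-2\beta)}$ for $1\le\beta\le 5/3$, and $\sqrt T+V$ for $\beta\ge 5/3$. Thus logistic bandits retain $\sqrt T$ regret under a drift of $\sqrt T$, whereas one kink in the link makes the static oracle as hard as the dynamic one.

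## 1. Introduction

A firm that chooses among many offers cannot test them one at a time. It describes each offer by a few features and models the response with a link function, such as the logit. When the market changes, there are two standard ways to evaluate its decisions over $T$ periods.

- **Adversarial bandit.** The market is unrestricted, and the benchmark may use only $S$ constant stretches of actions. With $K$ arms the regret is $\tilde O(\sqrt{KST})$ (Auer et al. 2002).
- **Nonstationary bandit.** The benchmark is unrestricted, and the mean rewards move by at most $V$ in total. The regret is of order $\sqrt T+V^{1/3}T^{2/3}$, up to factors depending on the size of the model (Besbes et al. 2019).

Chen et al. (2022) impose both restrictions at once. They prove that, for unrelated arms, nothing improves on the better of these two guarantees. One budget determines the regret and the other is irrelevant.

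With many arms and a nonlinear link, this conclusion would be discouraging. The factor $\sqrt K$ makes the first guarantee vacuous. The features do not readily remove it, because an average of logit models is not a logit model. Only the second guarantee remains, so the firm would gain nothing from a more modest benchmark. We ask whether the two budgets together can achieve what neither achieves alone.

### 1.1. Our Results

Let the mean reward of arm $a$ be $g(\langle x_a,\theta_t\rangle)$, where $x_a\in\mathbb R^d$ is known. Let $\omega(h)$ be the largest absolute second difference of $g$ with step at most $h$. Define

$$
\Gamma=\sup_{h>0}\ \min\Big\{T\,\omega(h),\ \frac{V\,\omega(h)^3}{h^5}\Big\},\qquad
\Phi_0=\min\big\{\sqrt{ST},\ \sqrt T+V^{1/3}T^{2/3}\big\}. \tag{1}
$$

For every non-polynomial bi-Lipschitz link, we show that the optimal rate is

$$
\Phi=\Phi_0+\min\{\sqrt{KST},\ \Gamma\}. \tag{2}
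$$

Theorem 1 attains $\Phi$ up to a fixed polynomial in $d$ and $\log(KT)$. Theorem 2 gives a lower bound of order $\Phi/d^2$ whenever $d\ge T^\varepsilon$, for any fixed $\varepsilon>0$. Hence no guarantee polynomial in $d$ and $\log K$ improves on $\Phi$ by a power of $T$.

The term $\Phi_0$ contains the two regimes of Chen et al. The other term is new. Table 1 evaluates it.

| Link | $\omega(h)$ | Regret against the best fixed arm |
|---|---|---|
| Has a kink | $h$ | $\sqrt T+V^{1/3}T^{2/3}$ |
| Smoothness $1<\beta<5/3$ | $h^\beta$ | $\sqrt T+T(V/T)^{\beta/(5-2\beta)}$ |
| Smoothness at least $5/3$, including logit and probit | $O(h^{5/3})$ | $\sqrt T+V$ |

*Table 1. Optimal rates for $S=1$ and $K\ge T$, omitting factors polynomial in $d$ and $\log(KT)$.*

With many arms there are therefore up to three regimes. The regret stays at $\Gamma$ while $S\le\Gamma^2/T$. It then grows as $\sqrt{ST}$, and finally levels off at the nonstationary rate. For the logit link with $S=1$ and $V=\sqrt T$, the nonstationary guarantee is $T^{5/6}$ and the optimal rate is $\sqrt T$.

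The upper bound uses minimax duality. It establishes that a policy exists, but does not provide an efficient implementation.

### 1.2. Related Literature

The two-budget formulation is due to Chen et al. (2022), who also ask whether $S$ must be known. For unrelated arms, Zhang (2026) shows that it need not be against an oblivious adversary, following a special case of Qian and Wei (2026). Marinov and Zimmert (2021) give the opposite answer for adaptive adversaries. Zhang and Qian–Wei use gains over a benchmark to pay for exploration. We use such gains to pay for the error of a linear approximation.

Generalized linear bandits were introduced by Filippi et al. (2010). Changing parameters are studied by Cheung et al. (2019) for linear rewards, and by Russac et al. (2021) and Faury et al. (2021) for nonlinear links. Wei and Luo (2021) attain the rate $\sqrt T+V^{1/3}T^{2/3}$ against the dynamic oracle, with variation measured on the parameter. To our knowledge, this was also the best bound in terms of $V$ against a fixed arm, among bounds polynomial in $d$ and $\log K$.

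For adversarial linear rewards, $K$ can be replaced by $d\log K$ (Bubeck et al. 2012). Kernel methods cover some nonlinear rewards (Chatterji et al. 2019), generally at a cost superpolynomial in $d$. Foster et al. (2022) show that adversarial difficulty is governed by the convex hull of the model, and Hanneke and Wang (2026) characterize adversarial learnability. Our result quantifies how much of that difficulty survives a variation budget.

Our upper bound follows the information-theoretic approach of Russo and Van Roy (2016), combined with minimax duality as in Bubeck et al. (2015). Min and Russo (2023) use the entropy of a switching action sequence in this approach. We also use barycentric spanners (Awerbuch and Kleinberg 2008), multilevel estimation (Giles 2008), soft thresholding (Donoho and Johnstone 1994), and the representation of a statistic as a betting gain (Cover 1966). The lower bound uses a planted parity and a low-degree expansion of the likelihood ratio; see Kunisky et al. (2019) for such expansions.

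## 2. Problem Formulation

There are $K\ge2$ arms and $T\ge2$ periods. The link $g:[-1,1]\to(0,1)$ satisfies, for some $\kappa\ge1$,

$$
\kappa^{-1}\le \frac{g(z)-g(z')}{z-z'}\le\kappa\qquad(z\ne z').
$$

Before play, the environment fixes $\theta_1,\dots,\theta_T$ with $|\langle x_a,\theta_t\rangle|\le1$ for all $a$ and $t$. In period $t$ the agent pulls an arm $A_t$. Conditionally on the past and on $A_t$, the reward $Y_t\in[0,1]$ has mean $\mu_t(A_t)$, where $\mu_t(a)=g(\langle x_a,\theta_t\rangle)$. The variation budget $V\in(0,T]$ requires

$$
\sum_{t<T}\|\mu_{t+1}-\mu_t\|_\infty\le V .
$$

For an integer $S\in[1,T]$, let $\mathcal O(S)$ be the maximum of $\sum_t\mu_t(a_t)$ over arm sequences with at most $S-1$ switches. The minimax regret is

$$
R^*=\sup_{x_1,\dots,x_K\in\mathbb R^d}\ \inf_{\text{policies}}\ \sup_{\text{environments}}\Big(\mathcal O(S)-\mathbb E\sum_{t=1}^T\mu_t(A_t)\Big).
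$$

The agent knows the features, the link, $T$, $S$ and $V$.

Write $\Delta_u^sg(z)=\sum_{j=0}^s(-1)^{s-j}\binom sj g(z+ju)$. The $s$th modulus of smoothness is

$$
\omega_s(h)=\sup\{|\Delta^s_ug(z)|:\ 0<u\le h,\ [z,z+su]\subseteq[-1,1]\},
$$

and $\omega=\omega_2$. We use the following standard facts (DeVore and Lorentz 1993, Chapter 2).

- The function $\omega$ is continuous, nondecreasing, and constant on $[1,\infty)$.
- We have $\omega(\lambda h)\le(1+\lambda)^2\omega(h)$ and $\omega_s\le2^{s-2}\omega$ for $s\ge2$.
- If $g$ is not a polynomial, then $\omega_s(h)>0$ for all $s$ and $h>0$.
- On an interval of length at most $2h$, the link is within $\omega(h)$ of its chord.

For the last fact, take the second difference centered at the point of largest error, with step reaching the nearer endpoint.

**Remark 1.** Since $\omega(h)\le2\kappa h$, we always have $\Gamma=O(V^{1/3}T^{2/3})$. Taking $h=1$ in (1) gives $\Gamma=\Omega(V)$ unless $g$ is affine. If $\omega(h)\asymp h^\beta$ with $\beta\le5/3$, the terms in (1) balance at $h=(V/T)^{1/(5-2\beta)}$. This yields Table 1. The links $g(z)=\frac12+\frac18(z+z_+^\beta)$ realize every $\beta\in[1,2]$.

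**Remark 2.** Unrelated arms correspond to $d=K$ and unit-vector features. Since $\Phi=O(\sqrt K\,\Phi_0)$, formula (2) agrees with Chen et al. up to powers of $K$. A polynomial link gives a linear model in a lifted space of dimension polynomial in $d$, which is why the lower bound excludes it.

Throughout, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $g$ and, in the lower bound, on $\varepsilon$.

## 3. The Duel-and-Survey Algorithm

By minimax duality it suffices to do well against every known prior on environments. We describe such a Bayesian algorithm. Rewards may be assumed binary, because the agent can replace $Y_t$ by a Bernoulli variable with mean $Y_t$.

The following heuristic explains the design. Suppose the differences between the contending arms have size $h$ and change every $w\le h^{-2}$ periods. Three quantities arise, each measured per period.

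- Treating the model as linear causes an error of $\omega(h)$.
- The environment spends variation $h/w$.
- The agent cannot identify the better of two arms, but can guess it with advantage $h\sqrt w$. Acting on the guess earns $h^2\sqrt w$.

The error is harmful only if it exceeds the earnings, which requires $w\le\omega(h)^2/h^4$. One unit of variation then buys at most $\omega(h)^3/h^5$ units of regret, as in (1).

The subroutine below collects these earnings. It also returns a bounded statistic whose expectation measures them. Here $\mathrm i=\sqrt{-1}$.

> **Algorithm 1: Duel between $b_1$ and $b_2$ at scale $w$**
>
> Set $\Pi=\Pi'=1$. Repeat $2w$ times:
>
> 1. Set $\lambda=\frac13\operatorname{Re}\Pi\,\operatorname{Im}\Pi'$.
> 2. With probability $1/2$, pull $b_1$ or $b_2$ uniformly. Set $X$ to the reward if $b_1$ was pulled, and to minus the reward if $b_2$ was pulled.
> 3. Otherwise, pull $b_1$ with probability $(1+\lambda)/2$ and $b_2$ with the remaining probability. Set $X=0$.
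> 4. Replace $\Pi$ by $\Pi(1+\mathrm iX/\sqrt w)$. Then exchange $\Pi$ and $\Pi'$.
>
> Return $Z=\operatorname{Im}\Pi\,\operatorname{Im}\Pi'$.

Both products have modulus at most $\sqrt e$, so $|\lambda|\le1$ and $|Z|\le3$ at all times.

The main algorithm uses

$$
n=4(d+1),\qquad L=\lceil\log_2(dKT)\rceil,\qquad \ell_w=2L(n+2)w .
$$

Its set of scales $\mathcal W$ consists of the powers of two in $[1,T/S]$. Note that $|\mathcal W|\le L$.

**Levels.** Say that $b_1,\dots,b_n$ *span* $a$ if $x_a=\sum_kc_kx_{b_k}$ for coefficients with $\sum_kc_k=1$ and $|c_k|\le1$. Given a distribution $\rho$ on arms, let $\mathcal A_0$ be its support. While $\mathcal A_i$ is nonempty, put $\nu_i=\rho(\cdot\mid\mathcal A_i)$. Let $\mathcal A_{i+1}$ contain those arms of $\mathcal A_i$ that are spanned by $n$ independent draws from $\nu_i$ with probability less than $1/2$. For $0\le i<L$, the arms in $\mathcal A_i\setminus\mathcal A_{i+1}$ have *level* $i$. Other arms have no level.

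**Public history.** The algorithm runs experiments, called *jobs*, and withholds the record of each job until a fixed publication time. Let $\mathcal G_t$ consist of the records published before period $t$. Let $a^*=(a_t^*)$ attain $\mathcal O(S)$, with ties broken deterministically. Set

$$
\rho_t(a)=\mathbb P(a^*_t=a\mid\mathcal G_t),\qquad m_t(a)=\mathbb E[\mu_t(a)\mid\mathcal G_t].
$$

> **Algorithm 2: Duel-and-Survey**
>
> Divide the periods into $2L$ *lanes* by their residue modulo $2L$, and give each scale two lanes of its own. For each $w\in\mathcal W$, partition time into blocks of length $\ell_w$. Each block has one job, and successive jobs alternate between the two lanes. A job proceeds as follows.
>
> 1. Draw a start time $\tau$ uniformly from the block. *Launch* with probability $1/(2L)$, and otherwise remain idle.
> 2. If launched, draw an arm from $\rho_\tau$. If it has no level under $\rho_\tau$, remain idle. If it has level $i$, draw $b_1,\dots,b_n$ independently from $\nu_i$.
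> 3. Use the $(n+2)w$ periods of the lane in $[\tau,\tau+\ell_w)$. First run a duel between $b_1$ and $b_2$ at scale $w$. Then run a *survey*, pulling each $b_k$ exactly $w$ times.
> 4. *Abort* before the first period $t\in[\tau,\tau+\ell_w)$, if any, in which $\rho_t(b_k)<\rho_\tau(b_k)/2$ for some $k$.
> 5. At the end of the following block, publish all of the job's choices and observations.
>
> In each period not used by a job, pull an arm maximizing $m_t$ and discard the observation.

Surveys estimate the linear part of the rewards, along with any nonlinearity large enough to detect. Duels pay for the nonlinearity that is too small to detect. The abort rule keeps jobs from sampling any arm more often than Thompson sampling from $\rho_t$ would.

### 3.1. Regret Analysis of Algorithm 2

**Proposition 1.** *Suppose $\gamma\ge0$ and $M\ge1$ satisfy*

$$
\omega(h)\le\gamma+M^{1/3}h^{5/3}\qquad\text{for all }h>0. \tag{3}
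$$

*For every finitely supported prior on mean sequences of variation at most $V$, the expected regret of Algorithm 2 is at most $Cd^{33}L^{17}(\sqrt{ST}+\gamma T+MV)$.*

**Theorem 1.** *If $g$ is not affine, then for all $d,K,T,S,V$,*

$$
R^*\le Cd^{33}L^{17}\,\Phi .
$$

The proofs are in Appendix A. We have not optimized the powers of $d$ and $L$.

If $g'$ is Hölder continuous of order $2/3$, then (3) holds with $\gamma=0$ and constant $M$. The rate is then at most $\sqrt{ST}+V$. The next section shows that further smoothness, even analyticity, does not remove the term $V$.

## 4. Lower Bound

**Theorem 2.** *Suppose $g$ is not a polynomial, and fix $\varepsilon\in(0,1]$. For all $K,T,S,V$ and $d\ge T^\varepsilon$,*

$$
R^*\ge c\,d^{-2}\,\Phi .
$$

*This holds with Bernoulli rewards, $\|x_a\|_1\le1$ and $\|\theta_t\|_\infty\le1$.*

The proof is in Appendix B. In the construction, each arm is a set of $s$ coordinates, and the parameter is occasionally perturbed by random bits. These bits are uniform except that their parity on one hidden arm is fixed.

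The hidden arm gains an $s$th finite difference of the link, while the average reward of every other arm is unaffected. Polynomials of degree below $s$ in the bits cannot detect the parity, so the features give almost no help in finding it. Each perturbation is held long enough to save variation, but too briefly for the agent to profit much from following it.

Taking $S=1$ and $V=K=T$ also shows that no non-polynomial link admits adversarial regret $\mathrm{poly}(d,\log K)\,T^{1-\delta}$ with $\delta>0$. The improvements in Table 1 therefore need both budgets.

## 5. Future Directions

For nonlinear rewards, the switch and variation budgets interact, and the smoothness of the link determines how. Three questions remain. The first is whether an explicit policy with running time polynomial in $K$ attains $\Phi$. The second is whether one policy attains it without knowing the budgets. The third concerns fixed dimension, as in pricing a single product. There an exponential dependence on $d$ is affordable and Theorem 2 does not apply.

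## Appendix A. Proofs of Upper Bounds

For the analysis, continue the algorithm past $T$ with $\mu_t=\mu_T$ and $a_t^*=a_T^*$. Generate each job's random choices from its own independent seed. Jobs use disjoint periods and affect one another only through published records. Consequently:

$(\star)$ *Until a job is published, its seed is independent of the pair consisting of $\mu$ and the public history.*

The *completed* version of a job is what it would have done without an abort. We use the following notation.

- $v_{t,w}$ is the variation of $\mu$ within $[t,t+\ell_w)$. Thus $\sum_t v_{t,w}\le\ell_wV$.
- $\beta_{t,w}$ is the probability that the scale-$w$ job aborts, given that it starts at $t$ and launches.
- $a_t'$ is an auxiliary draw from $\rho_t$, made with fresh randomness.

Sums over $t$ run from $1$ to $T$. There are at most $(KT)^S$ possible oracle sequences, so the entropy of $a^*$ is at most $SL$.

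**Lemma 1.** *For any $\rho$, the arms without a level have mass at most $1/T$. If $p_i$ is the mass of level $i$, then $\sum_ip_i\nu_i\le L\rho$ pointwise.*

*Proof.* Among any $n+1$ vectors $(1,x_b)$, choose a basis of their span with maximal volume. By Cramer's rule, the other vectors have coefficients in $[-1,1]$ in this basis. The first coordinate forces these coefficients to sum to one. Thus at most $d+1$ of the $n+1$ arms fail to be spanned by the rest.

By exchangeability, a draw from $\nu_i$ fails to be spanned by $n$ further draws with probability at most $1/4$. Markov's inequality gives $\nu_i(\mathcal A_{i+1})\le1/2$. The mass without a level is therefore at most $2^{-L}$. Finally, $p_i\le\rho(\mathcal A_i)$ implies $p_i\nu_i\le\rho$. ∎

Set $\eta=1/(24L^2(n+2))$. Let $\bar M$ be the smallest power of two above $C_0M(n^6L^3)^5$, for a sufficiently large constant $C_0$.

Suppose $a$ has a level under $\rho_t$. Consider a completed scale-$w$ job launched at $t$ at that level. Conditionally on $\mu$ and $\mathcal G_t$, let $\bar Z_{t,w}(a)$ be the expectation of its $Z/\sqrt w$. The next lemma is the main step: the bias of the surveys is bounded by the earnings of the duels.

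**Lemma 2.** *There is a statistic $W_w(a)$ of this job, computable from its record and $\mathcal G_t$, with $|W_w(a)|\le Cn\sqrt{L/w}$. Its conditional expectation $\bar W_{t,w}(a)$ satisfies*

$$
\Big|\mu_t(a)-\sum_w\bar W_{t,w}(a)\Big|\le\eta\sum_w\bar Z_{t,w}(a)+\alpha_t,
$$

*where*

$$
\alpha_t=Cn^2\Big(\gamma+L\sqrt{S/T}+\bar M\sum_w\frac{v_{t,w}}w\Big).
$$

*Proof.* **Step 1: the surveys.** Suppose $b_1,\dots,b_n$ span $a$, and fix coefficients $c_k$. For $y\in[0,1]^n$, put

$$
\Lambda(y)=\sum_kc_ky_k,\qquad N(y)=g\Big(\sum_kc_kg^{-1}(y_k)\Big)-\Lambda(y).
$$

Arguments of $g$ and $g^{-1}$ are projected onto their domains. Let $w_*=\min\{\bar M,\max\mathcal W\}$ and $\vartheta=4\kappa^2n\sqrt{L/w_*}$, and define

$$
\Theta(y)=\Lambda(y)+\operatorname{sign}(N(y))\,(|N(y)|-\vartheta)_+ .
$$

In the supremum norm, $N$ is $2\kappa^2n$-Lipschitz. Hence $\Theta$ is $Cn$-Lipschitz, and it is bounded by $Cn$.

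Let $\hat y_r$ be the vector of averages of the first $r$ survey rewards of each arm. Use the statistic $\Theta(\hat y_1)$ at scale $1$, the statistic $\Theta(\hat y_w)-\Theta(\hat y_{w/2})$ at scales $1<w\le w_*$, and zero at larger scales. Clip it to $\pm Cn\sqrt{L/w}$, and divide by the probability that the sampled arms span $a$. That probability is at least $1/2$. This defines $W_w(a)$ when the arms span $a$. Otherwise set $W_w(a)=0$.

Let $p=(\mu_t(b_k))_k$. Couple each survey reward with one whose mean is frozen at time $t$, so that they differ with probability at most $v_{t,w}$. By the Lipschitz bound, freezing changes $\bar W_{t,w}(a)$ by at most $Cn^2v_{t,w}$.

For frozen rewards, Hoeffding's inequality gives $\|\hat y_r-p\|_\infty\le2\sqrt{L/r}$ at all relevant scales $r$, except with probability at most $1/(nLT)$. On this event the clipping is inactive, provided its constant is large enough. Given the arms, the expected clipped statistics therefore telescope to $\mathbb E\Theta(\hat y_{w_*})$, up to $C/T$.

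On the same event, $|N(\hat y_{w_*})-N(p)|\le\vartheta$. The thresholded value then differs from $N(p)$ by at most $\min\{|N(p)|,2\vartheta\}$. The linear part is unbiased, and $\mu_t(a)=\Lambda(p)+N(p)$. Thus

$$
|\mathbb E\Theta(\hat y_{w_*})-\mu_t(a)|\le\min\{|N(p)|,2\vartheta\}+C/T .
$$

Let $H=\max_{k,l}|p_k-p_l|$. The inner products $\langle x_b,\theta_t\rangle$ for $b\in\{a,b_1,\dots,b_n\}$ lie in an interval of length at most $2n\kappa H$. Comparing $g$ with its chord on that interval and applying (3) gives

$$
|N(p)|\le(n+1)\,\omega(n\kappa H)\le Cn\gamma+Cn^3M^{1/3}H^{5/3}.
$$

Define $F(h)=\min\{Cn^3M^{1/3}h^{5/3},2\vartheta\}$, and from now on let $h=|\mu_t(b_1)-\mu_t(b_2)|$. Exchangeability gives $\mathbb E[F(H)\mid a\text{ is spanned}]\le n^2\mathbb EF(h)$. We conclude that

$$
\Big|\mu_t(a)-\sum_w\bar W_{t,w}(a)\Big|\le n^2\mathbb EF(h)+Cn\gamma+\frac CT+Cn^2\sum_{w\le w_*}v_{t,w}. \tag{4}
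$$

Since $w_*\le\bar M$, the last three terms can be absorbed in $\alpha_t$.

**Step 2: the duels.** Fix $b_1,b_2$, and write $v=v_{t,w}$. The variables $X_1,\dots,X_{2w}$ of a duel are independent. Their means are $\bar X_j=(\mu_{t_j}(b_1)-\mu_{t_j}(b_2))/4$, where $t_j$ is the period of step $j$. Hence $\mathbb EZ=qq'$, where

$$
q=\operatorname{Im}\prod_{j\text{ odd}}(1+\mathrm i\bar X_j/\sqrt w)
$$

and $q'$ is the same expression over even $j$. Replacing the factors one at a time gives $|q-q'|\le\sqrt e\,v/(2\sqrt w)$. Therefore

$$
\frac{\mathbb EZ}{\sqrt w}\ge\frac{q^2}{\sqrt w}-\frac{2v}w. \tag{5}
$$

In particular, $\zeta_w=\mathbb EZ/\sqrt w+3\bar Mv/w$ is nonnegative.

Suppose $h>0$ and $w\le h^{-2}$. If $v\le h/4$, all $\bar X_j$ have the same sign, with magnitudes in $[h/8,3h/8]$. The product defining $q$ then has modulus at least one. The absolute value of its argument lies in $[h\sqrt w/16,\,3/8]$. So $|q|\ge h\sqrt w/32$. If instead $v>h/4$, then $\zeta_w\ge\bar Mh/(4w)$. In both cases,

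$$
\zeta_w\ge c\min\{h^2\sqrt w,\ \bar Mh/w\}.
$$

Choose the largest power of two not exceeding $\min\{(\bar M/h)^{2/3},h^{-2}\}$. It belongs to $\mathcal W$ when $h\ge\sqrt{S/T}$. It follows, for every $h$, that

$$
G(h):=\min\{\bar M^{1/3}h^{5/3},\,h\}\le C_1\sum_w\zeta_w+\sqrt{S/T}, \tag{6}
$$

with an absolute constant $C_1\ge1$.

**Step 3: comparison.** If $w_*<\bar M$, then $w_*>T/(2S)$, so $\vartheta\le Cn\sqrt{LS/T}$. In Step 1 we may bound the thresholding error directly by $2\vartheta$, replacing $n^2\mathbb EF(h)$ in (4). The lemma then follows from (4) and (5).

Suppose $w_*=\bar M$. The first term in the definition of $F$ gives

$$
F(h)\le Cn^3(M/\bar M)^{1/3}\,\bar M^{1/3}h^{5/3}.
$$

The geometric mean of its two terms, with weights $3/5$ and $2/5$, gives

$$
F(h)\le Cn^3L\,(M/\bar M)^{1/5}\,h .
$$

Thus $F\le Cn^3L(M/\bar M)^{1/5}G$. For large enough $C_0$, this implies $n^2F\le\eta G/C_1$. Apply (6), average over $b_1,b_2$, and substitute in (4). ∎

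For an arm without a level, set $\bar W_{t,w}=\bar Z_{t,w}=0$.

**Lemma 3.** *For each $w$, $\ \sum_t\beta_{t,w}\le CnL^2\ell_wS$.*

*Proof.* Fix $t$, and let $B$ be the set of arms $b$ with $\rho_r(b)<\rho_t(b)/2$ for some $r\in[t,t+\ell_w)$. By $(\star)$ and Lemma 1, $\beta_{t,w}\le nL\,\mathbb E\rho_t(B)$.

Let $E$ be the event that $a^*$ switches within this window. For $b$ with $\rho_t(b)>0$, consider the martingales

$$
P_r=\frac{\mathbb P(a_t^*=b\mid\mathcal G_r)}{\rho_t(b)},\qquad
P_r'=\frac{\mathbb P(a_t^*=b,\,E\mid\mathcal G_r)}{\rho_t(b)},\qquad r\ge t .
$$

Within the window, $\rho_r(b)/\rho_t(b)\ge P_r-P_r'$. So $b\in B$ requires $P_r\le3/4$ or $P'_r\ge1/4$ for some $r$.

Apply Doob's maximal inequality to $P_r'$ and to the nonnegative submartingale $P_r\log P_r-P_r+1$. Multiplying by $\rho_t(b)$ and summing over $b$ yields

$$
\mathbb E\rho_t(B)\le C\,I(a_t^*;\mathcal G_{t+\ell_w}\mid\mathcal G_t)+4\mathbb P(E),
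$$

where $I$ denotes mutual information. Replace $a_t^*$ by $a^*$ and use the chain rule. The information terms then sum over $t$ to at most $\ell_wSL$. The probabilities sum to at most $\ell_wS$. ∎

**Lemma 4.** *The reward of Algorithm 2 satisfies*

$$
\mathbb E\sum_t\mu_t(A_t)\ge\mathbb E\sum_t\Big(\mu_t(a_t')+2\eta\sum_w\bar Z_{t,w}(a_t')\Big)-\sum_w\Big(4\sqrt w+\frac1{\sqrt w}\sum_t\beta_{t,w}\Big).
$$

*Proof.* Define the *nominal* arm of a period to be the arm pulled, except in a duel, where it is a fresh uniform choice from $b_1,b_2$.

Given $\mathcal G_r$, let $\varphi(b)$ be the probability that period $r$ is used by a job and has nominal arm $b$. At most one job can own this period. If it starts at $t$, Lemma 1 and the abort rule bound that probability by

$$
\frac1{2L}\,L\rho_t(b)\,\mathbf 1\{\rho_t(b)\le2\rho_r(b)\}\le\rho_r(b).
$$

Hence $\varphi\le\rho_r$. By $(\star)$, the nominal arm is independent of $\mu$ given $\mathcal G_r$. Its conditional expected reward is therefore

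$$
\sum_b\varphi(b)m_r(b)+\Big(1-\sum_b\varphi(b)\Big)\max_bm_r(b)\ge\sum_b\rho_r(b)m_r(b).
$$

The right side has expectation $\mathbb E\mu_r(a'_r)$.

In a duel step in period $r$, the expected reward exceeds the nominal reward by $\lambda(\mu_r(b_1)-\mu_r(b_2))/4$. This is the conditional mean of $\lambda X$. The same step increases $\operatorname{Im}\Pi\operatorname{Im}\Pi'$ by exactly $3\lambda X/\sqrt w$. Thus a completed duel earns an expected excess of $\sqrt w\,\mathbb EZ/3$.

A job launches at a given time with probability $1/(2L\ell_w)$, and $w/(6L\ell_w)=2\eta$. This gives the terms in $\bar Z$.

Stopping a duel early changes $\sum\lambda X$ by at most $2\sqrt w$. The horizon interrupts at most two jobs per scale. Aborts cost at most $\sum_t2\sqrt w\,\beta_{t,w}/(2L\ell_w)\le w^{-1/2}\sum_t\beta_{t,w}$. ∎

Put $\bar U_{t,w}=\bar W_{t,w}+\eta\bar Z_{t,w}$. Let $\sigma_w=Cn\sqrt{L/w}$ be a bound on $|W_w(a)+\eta Z/\sqrt w|$.

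**Lemma 5.** *For each $w$,*

$$
\sum_t\mathbb E\big[\bar U_{t,w}(a_t^*)-\bar U_{t,w}(a_t')\big]\le2L\sigma_w\sqrt{2T\ell_wSL}+2\sigma_w\sum_t\beta_{t,w}.
$$

*Proof.* Let $\mathcal R$ be the record of the job whose block contains $t$. Define $U(a)=W_w(a)+\eta Z/\sqrt w$ if it does not abort, and $U(a)=\sigma_w$ if it does. This statistic is observable. It is at least its completed version, and exceeds it by at most $2\sigma_w$ on an abort. Using it in both expectations therefore costs at most $2\sigma_w\beta_{t,w}$.

Condition on $\mathcal G_t$ and on a launch at time $t$ at level $i$. By $(\star)$, this launch does not change the posterior of $\mu$. Let $I_i$ be the mutual information between $a_t^*$ and $\mathcal R$ under this conditioning. Pinsker's inequality and Cauchy–Schwarz give

$$
\sum_{a\text{ of level }i}\rho_t(a)\Big(\mathbb E[U(a)\mid a_t^*=a]-\mathbb EU(a)\Big)\le\sigma_w\sqrt{2p_iI_i}.
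$$

Let $J_t=I(a_t^*;\mathcal R\mid\mathcal G_t,\tau=t)$. Level $i$ is launched with probability $p_i/(2L)$, so $\mathbb E\sum_ip_iI_i\le2LJ_t$. Summing over at most $L$ levels and using Jensen's inequality gives

$$
\mathbb E[\bar U_{t,w}(a_t^*)-\bar U_{t,w}(a_t')]\le2L\sigma_w\sqrt{J_t}+2\sigma_w\beta_{t,w}.
$$

Consider a block beginning at $t_0$. Its start time $\tau$ is uniform and independent of $(a^*,\mathcal G_{t_0})$, and its record belongs to $\mathcal G_{t_0+2\ell_w}$. The chain rule gives

$$
\frac1{\ell_w}\sum_{t\text{ in the block}}J_t\le I(a^*;\mathcal G_{t_0+2\ell_w}\mid\mathcal G_{t_0}).
$$

These windows cover each period at most twice, so $\sum_tJ_t\le2\ell_wSL$. Cauchy–Schwarz finishes the proof. ∎

*Proof of Proposition 1.* Use Lemma 2 to bound $\mu_t(a_t^*)$ from above and $\mu_t(a_t')$ from below. Lemma 1 handles arms without a level. We obtain

$$
\mathbb E[\mu_t(a_t^*)-\mu_t(a_t')]\le\sum_w\mathbb E\big[\bar U_{t,w}(a_t^*)-\bar U_{t,w}(a_t')+2\eta\bar Z_{t,w}(a_t')\big]+2\mathbb E\alpha_t+\frac1T .
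$$

Sum over $t$ and apply Lemma 4. The terms $2\eta\bar Z_{t,w}(a_t')$ cancel exactly. By Lemmas 3 and 5 and the inequality $S\sqrt w\le\sqrt{ST}$, the regret is at most

$$
Cn^3L^5\sqrt{ST}+2\,\mathbb E\sum_t\alpha_t .
$$

Finally,

$$
\sum_t\alpha_t\le Cn^2\big(\gamma T+L\sqrt{ST}+nL^2\bar MV\big),
$$

and $\bar M\le Cn^{30}L^{15}M$. ∎

*Proof of Theorem 1.* Set $\gamma=\Gamma/T$ and $M=\max\{1,\Gamma/V\}$. By (1), each $h$ satisfies either $\omega(h)\le\gamma$ or $\omega(h)^3\le Mh^5$. Hence (3) holds. Remark 1 gives $\gamma T+MV\le C\Gamma$.

With binary rewards there are finitely many deterministic policies. The minimax theorem therefore equates the minimax regret with the supremum of the optimal Bayesian regret over finitely supported priors. Writing $D=Cd^{33}L^{17}$, Proposition 1 gives

$$
R^*\le D(\sqrt{ST}+\Gamma). \tag{7}
$$

Next take $S'=\lceil V^{2/3}T^{1/3}\rceil$. Split the horizon into $S'$ nearly equal intervals, and play on each the arm that is best in its first period. This shows that $\mathcal O(T)\le\mathcal O(S')+4TV/S'$. Applying (7) with budget $S'$ and using Remark 1 gives, for every $S$,

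$$
R^*\le CD(\sqrt T+V^{1/3}T^{2/3}).
$$

Together with (7), this proves $R^*\le CD(\Phi_0+\Gamma)$. EXP3.S gives $R^*\le C\sqrt{KST\log(KT)}$ (Auer et al. 2002, Section 8). The better of these two bounds proves the theorem. ∎

## Appendix B. Proofs of Lower Bounds

*Proof of Theorem 2.*

**Step 1: the classical term.** Use two unit-vector features, with any other arms being copies. Divide the horizon into $b=\lfloor\min\{S,1+V^{2/3}T^{1/3}\}\rfloor$ nearly equal batches. In each batch, an independent fair coin selects one arm to have mean $g(0)+\delta$, where $\delta=c\sqrt{b/T}$. The other has mean $g(0)$.

For small $c$, these means are feasible, the variation is at most $(b-1)\delta\le V$, and the two alternatives in a batch have relative entropy at most $1/2$. By Pinsker's inequality, each pull is wrong with probability at least $1/4$. The oracle can follow the better arm, so

$$
R^*\ge\delta T/4\ge c\,\Phi_0\ge c\sqrt T. \tag{8}
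$$

This is the usual construction of Besbes et al. (2019) and Chen et al. (2022).

It remains to obtain the second term of (2). By (8), we may assume that $T$ exceeds a constant. By duplicating arms and using $\Gamma\le2T$, we may also assume $K\le T$. Put $s=\lceil2/\varepsilon\rceil+1$. Then $d^s\ge T^2$, and $\binom ds\ge K$ for large $T$.

**Step 2: choosing a scale.** The supremum in (1) is attained at some $h_1\in(0,1]$. Let $h\in[h_1,1]$ maximize $\omega(u)/u^{5/3}$ over $u\ge h_1$, and write $\bar\omega=\omega(h)$. Then

$$
\min\{T\bar\omega,\,V\bar\omega^3/h^5\}\ge\Gamma,\qquad
\omega(u)\le(u/h)^{5/3}\bar\omega\quad(u\ge h). \tag{9}
$$

Marchaud's inequality (DeVore and Lorentz 1993, Chapter 2, Theorem 8.1) gives

$$
\omega(h)\le C_sh^2\Big(\int_h^\infty\frac{\omega_s(u)}{u^3}\,du+\|g\|_\infty\Big).
$$

Split the integral at $\lambda h$, where $\lambda\ge1$. For the tail, use $\omega_s\le2^{s-2}\omega$ and (9). For the last term, use $\bar\omega\ge h^{5/3}\omega(1)$. The result is

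$$
\bar\omega\le C\omega_s(\lambda h)+C(\lambda^{-1/3}+h^{1/3})\bar\omega .
$$

Fix a sufficiently large constant $\lambda$. If $h$ is below a sufficiently small constant $h_0$, it follows that $\omega_s(\lambda h)\ge c\bar\omega$. If $h\ge h_0$, the same inequality holds because $\omega_s(h_0)>0$. This is where we use that $g$ is not a polynomial.

There are therefore $u\le Ch$ and $z$ with $[z,z+su]\subseteq[-1,1]$ such that

$$
\alpha:=2^{-s}|\Delta_u^sg(z)|\ge c\bar\omega. \tag{10}
$$

On this interval, $g$ is within $C\bar\omega$ of its chord.

**Step 3: the environment.** Identify the arms with $K$ distinct $s$-element subsets $U\subseteq[d]$, and set $x_U=\mathbf 1_U/s$. For $\xi\in\{0,1\}^d$, let $\theta(\xi)_j=z+su\xi_j$. Arm $U$ then has mean $p_0+e_U(\xi)$, where

$$
p_0=g(z),\qquad e_U(\xi)=g\Big(z+u\sum_{j\in U}\xi_j\Big)-g(z).
$$

Replacing $g$ by its chord gives an affine function $\tilde e_U$ of $\xi$ with

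$$
|e_U|,\ |\tilde e_U|\le Ch,\qquad |e_U-\tilde e_U|\le C\bar\omega. \tag{11}
$$

Write $\mathbb E_\xi$ for the uniform average. The value $\bar e=\mathbb E_\xi e_U$ does not depend on $U$. Define $\chi_U(\xi)=\pm(-1)^{\sum_{j\in U}\xi_j}$, choosing the sign so that

$$
\mathbb E_\xi[e_{U'}\chi_U]=\alpha\,\mathbf 1\{U'=U\}. \tag{12}
$$

For $U'=U$, this is the definition of the finite difference. For $U'\ne U$, average over a coordinate in $U\setminus U'$.

For sufficiently small constants $c_1,c_2\le1/10$, set

$$
w=1+\Big\lfloor\frac{c_1\bar\omega^2}{dh^4}\Big\rfloor,\qquad
\pi=c_2\min\Big\{1,\ \frac{Vw}{hT},\ \frac1{\bar\omega}\sqrt{\frac{KS}T}\Big\}.
$$

Since $\bar\omega\le2\kappa h$, either $w=1$ or $wh^2\le Cc_1/d$. In both cases $wh^2\le1$. By (9),

$$
T\pi\bar\omega\ge\frac cd\min\{\Gamma,\sqrt{KST}\}. \tag{13}
$$

If $w>T/S$, then $\Gamma\le T\bar\omega\le C\sqrt{ST}$. Remark 1 then gives $\Gamma\le C\Phi_0$, and (8) proves the theorem. Assume therefore that $w\le T/S$.

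Form $S$ consecutive segments, each consisting of $\lfloor T/(Sw)\rfloor$ blocks of $w$ periods. They cover at least half of the horizon. Each segment has an independent, uniformly chosen hidden arm $U$.

Given the hidden arms, generate the blocks independently. With probability $\pi$, a block is *active* and uses a vector $\xi$ drawn with density $1+\chi_U$ relative to the uniform distribution. Inactive blocks and leftover periods use $\xi=0$. We check the variation budget in Step 6.

**Step 4: information about the hidden arm.** It suffices to consider deterministic policies. Fix a segment and the history before it. Let $\mathbb P_U$ be the law of its observations when the hidden arm is $U$. Let $\mathbb P_0$ be the law when active blocks instead use uniform $\xi$.

Now fix a block and the history before it, and number its periods $1,\dots,w$. Let $Q$ be the law of its observations when $\xi=0$. The likelihood ratio of $\xi$ relative to $Q$ after $t$ periods is

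$$
\mathcal L_t(\xi)=\prod_{j\le t}\big(1+B_je_{A_j}(\xi)\big),\qquad B_j=\frac{Y_j-p_0}{p_0(1-p_0)}.
$$

Under $Q$, the $B_j$ are bounded martingale differences. Thus $\mathbb E_Q\mathcal L_t^2\le(1+Ch^2)^t$, and

$$
\mathbb E_Q(\mathcal L_t-1)^2\le Cth^2\qquad(t\le w). \tag{14}
$$

Define $\tilde{\mathcal L}_t$ in the same way with $\tilde e$ in place of $e$. Put $r_t=\mathbb E_Q(\mathcal L_t-\tilde{\mathcal L}_t)^2$. Orthogonality of martingale increments and (11) give

$$
r_t\le(1+Ch^2)r_{t-1}+C\bar\omega^2,
$$

so $r_w\le Cw\bar\omega^2$.

Expand $\tilde{\mathcal L}_t=\sum_k\tilde{\mathcal L}_t^{(k)}$, where the $k$th term collects the products containing $k$ factors $B_j\tilde e_{A_j}$. These terms satisfy

$$
\tilde{\mathcal L}_t^{(k)}=\tilde{\mathcal L}_{t-1}^{(k)}+B_t\tilde e_{A_t}\tilde{\mathcal L}_{t-1}^{(k-1)}.
$$

By induction, $\mathbb E_Q(\tilde{\mathcal L}_w^{(k)})^2\le\binom wk(Ch)^{2k}$. The terms with $k\ge s$ are absent if $w=1$. Otherwise, the triangle inequality bounds the $L^2(Q)$ norm of their sum by

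$$
\sum_{k\ge s}(Ch\sqrt w)^k\le Cd^{-s/2}.
$$

For fixed observations, the terms with $k<s$ have degree below $s$ in $\xi$. They are orthogonal to every $\chi_U$, and the functions $\chi_U$ are orthonormal. Bessel's inequality therefore gives

$$
\sum_U\mathbb E_Q\big(\mathbb E_\xi[\mathcal L_w\chi_U]\big)^2\le Cw\bar\omega^2+Cd^{-s}. \tag{15}
$$

The block's densities under $\mathbb P_0$ and $\mathbb P_U$, relative to $Q$, are both at least $1-\pi$. Their difference is $\pi\mathbb E_\xi[\mathcal L_w\chi_U]$ in absolute value. Bound relative entropy by the chi-square divergence, use (15), and sum over the blocks of the segment. This gives

$$
\frac1K\sum_U\mathrm{KL}(\mathbb P_0\|\mathbb P_U)\le\frac{C\pi^2\bar\omega^2T}{KS}+CTd^{-s}\le\frac1{32},
$$

for small $c_2$ and large $T$. By Pinsker's inequality, every period of the segment satisfies

$$
\frac1K\sum_U\mathbb P_U(A_t=U)\le\frac1K+\frac18\le\frac58. \tag{16}
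$$

**Step 5: the regret.** The hidden arm has expected reward $p_0+\pi(\bar e+\alpha)$. Given $U$ and the history before a block, the agent's expected reward in period $t$ of that block is

$$
p_0+\pi\,\mathbb E_\xi\Big[(1+\chi_U)\,\mathbb E_Q\big[\mathcal L_{t-1}e_{A_t}\big]\Big].
$$

By (11) and (14), replacing $\mathcal L_{t-1}$ by $1$ changes this by at most

$$
C\pi h^2\sqrt{w-1}\le\pi\alpha/20,
$$

where the last inequality uses (10) and the choice of $c_1$. This bounds the profit from following the perturbation.

By (12), the remaining expression equals $p_0+\pi(\bar e+\alpha Q(A_t=U))$. The conditional probability of $A_t=U$ under $\mathbb P_U$ is at least $(1-\pi)Q(A_t=U)$. Averaging and applying (16), the regret relative to the hidden arm is at least

$$
\pi\alpha\Big(1-\frac{10}9\cdot\frac58-\frac1{20}\Big)\ge\frac{\pi\alpha}4
$$

per period. The sequence of hidden arms respects the switch budget, and all arms are equal in leftover periods. The total expected regret is thus at least $cT\pi\bar\omega$.

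**Step 6: the variation budget.** Each active block contributes at most $C_2h$ to the variation, for a constant $C_2$. Put $N=V/(C_2h)$. The number of active blocks is binomial with mean at most $\pi T/w\le N/6$, provided $c_2$ is small. By Chernoff's bound, it exceeds $N$ with probability at most $2^{-N}$.

If $N\ge\log_2T$, the environments violating the budget contribute at most $1$ to the expected regret. Hence $R^*\ge cT\pi\bar\omega-1$, and (8) absorbs the additive constant.

If $N<\log_2T$, take the geometric mean of the first two terms defining $\pi$. Since $w\bar\omega^2\le C$,

$$
T\pi\bar\omega\le\sqrt{T\,(V/h)\,w\bar\omega^2}\le C\sqrt{T\log T}.
$$

In either case, (8) yields $R^*\ge cT\pi\bar\omega/\sqrt{\log T}$.

Combine this with (8) and (13). Since $d\ge T^\varepsilon$ implies $\sqrt{\log T}\le Cd$, we obtain $R^*\ge c\,d^{-2}\Phi$. ∎
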